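\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\gG}{\mathcal{G}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gN}{\mathcal{N}}

\title{A Short Proof of Identifiability for Subordinate Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subordinate diffusion is a scalar diffusion run on the clock of an independent L\'{e}vy subordinator. Guo and Li (2017) showed that, for an ergodic diffusion with discrete spectrum, the transition density of such a process determines its characteristics up to one scale factor. We give a short proof of this theorem. Two models with the same transition density have commuting diffusion generators, and applying the commutator to a cubic polynomial shows that their volatilities are proportional. The calculation is local, so it needs no information on the smoothness, zeros or boundary behavior of eigenfunctions, and it treats all state spaces at once. The proof also removes the summability conditions from the converse statement and extends to generators with continuous spectrum. We include a direct proof of the accompanying limit theorems for the two-step estimator.
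\end{abstract}

\bigskip
\hspace{0.3cm}\emph{Keywords}: subordinate diffusions, time change, identifiability, commuting operators.

\section{Introduction}\label{sec:intro}
Many financial time series have jumps whose size and direction depend on the current level of the series. One way to model them is to take a diffusion $X$ and an independent L\'{e}vy subordinator $T$, and to set $Y_t=X_{T_t}$. The statistician observes $Y$ but neither of its two ingredients, so inference must begin by asking how much of $X$ and $T$ the law of $Y$ reveals.

\citet[Theorem 2.1]{GL} answered this question, and built a two-step estimation procedure on the answer. The purpose of this paper is to give a simpler proof of their identification theorem. We first recall the model and then compare our argument with earlier ones.

\subsection{Subordinate Diffusions}
Let $X$ be a diffusion with drift $\mu$ and volatility $\sigma$ on an interval $I$ with end-points $-\infty\le l<r\le\infty$. Each end-point is inaccessible or instantaneously reflecting. We work under the hypotheses of \cite{GL}.

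\begin{assumption}\label{as:diff}
(1) $X$ is ergodic, and its stationary density is
\begin{equation}\label{eq:q}
q(x)=\frac{\mathrm{const}}{\sigma^2(x)}\exp\left(\int^x\frac{2\mu(y)}{\sigma^2(y)}\,dy\right).
\end{equation}
(2) The generator $\gG$ of $X$ in $L^2(I,q)$ has purely discrete spectrum.

\noindent(3) The functions $\mu$ and $\sigma$ are of class $C^2$ on $I$, and $\sigma>0$.
\end{assumption}

We use three textbook facts about scalar diffusions; see \cite{IM}, especially Section 4.11, or \citet[Chapter II]{BS}.
\begin{itemize}
\item[(F1)] $X$ has a transition density $p(t,x,y)$. For $x,y\in(l,r)$ it is positive and satisfies detailed balance, $q(x)p(t,x,y)=q(y)p(t,y,x)$. Hence the transition operators on $L^2(I,q)$ are $\gP_t=e^{t\gG}$, with $\gG$ self-adjoint and nonpositive.
\item[(F2)] By It\^{o}'s formula, each $f\in C_c^2$ is in the domain of $\gG$, and $\gG f=\frac12\sigma^2f''+\mu f'$.
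\item[(F3)] The coefficients determine the law of $X$. In particular, the diffusion with coefficients $(c\mu,c\sigma^2)$ is $(X_{ct})_{t\ge0}$ in law, and its generator is $c\gG$.
\end{itemize}
By Assumption \ref{as:diff} (2), $L^2(I,q)$ has an orthonormal basis $(\varphi_n)_{n\ge0}$ with $\gG\varphi_n=\lambda_n\varphi_n$, where $0=\lambda_0\ge\lambda_1\ge\cdots$ and $\lambda_n\to-\infty$.

The subordinator $T$ is not identically zero. It has drift $\gamma\ge0$ and L\'{e}vy measure $\nu$, so that
\[
E[e^{-\lambda T_t}]=e^{-t\phi(\lambda)},\qquad \phi(\lambda)=\gamma\lambda+\int_{(0,\infty)}(1-e^{-\lambda s})\,\nu(ds),\qquad\lambda\ge0.
\]
The function $\phi$ is continuous and strictly increasing, and $\phi(0)=0$. For $\lambda>0$ put $\hat\omega(\lambda)=\int_0^\infty e^{-\lambda s}\nu(s,\infty)\,ds$. Fubini's theorem and dominated convergence give
\begin{equation}\label{eq:omega}
\frac{\phi(\lambda)}{\lambda}=\gamma+\hat\omega(\lambda),\qquad \lim_{\lambda\to\infty}\hat\omega(\lambda)=0.
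\end{equation}
Conditioning on $T_t$ gives the transition operator and transition density of $Y$:
\begin{equation}\label{eq:sub}
\gP^\phi_t=E[\gP_{T_t}]=e^{-t\phi(-\gG)},\qquad p^\phi(t,x,y)=\int_{(0,\infty)}p(s,x,y)\,P(T_t\in ds).
\end{equation}
Thus $p^\phi$ inherits positivity and detailed balance from $p$. If $P(T_t=0)>0$, the mass missing from $p^\phi(t,x,\cdot)$ sits at $x$, so $p^\phi$ determines the transition probabilities in that case too.

\subsection{Issues and Related Literature}
The difficult part of the theorem is to show that two models with the same $p^\phi$ have proportional diffusion coefficients. \cite{GL} first prove that $Y$ is ergodic and recover $q$ from the ergodic theorem. For a compact interval with reflecting ends, they then apply the identity
\begin{equation}\label{eq:HST}
\sigma^2(x)q(x)\varphi_n'(x)=2\lambda_n\int_l^x\varphi_n(y)q(y)\,dy
\end{equation}
together with a theorem on the zeros of $\varphi_n$. For a general interval they introduce reflected diffusions on compact subintervals, extend the eigenfunctions of these processes to $C^4$ functions on $I$, and use commutation of the two generators to reduce to the first case.

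The shortest earlier route that we know is to use \eqref{eq:HST} directly on $I$. This is the spectral method of \cite{HST}, which underlies the estimators of \cite{GHR} and, for random sampling times, \cite{CT}. It requires three facts from Sturm--Liouville theory. An $L^2$ eigenfunction must be a classical solution of the differential equation, its flux $\sigma^2q\varphi_n'$ must vanish at a possibly singular end-point, and $\varphi_n'$ must be nonzero on a dense set.

Our proof differs from these arguments in two ways.
\begin{itemize}
\item[(1)] We do not use \eqref{eq:HST} or the three facts behind it, and we introduce no reflected diffusions. The only functions to which we apply a differential operator have compact support. Proportionality comes from a two-line calculation with a cubic.
\item[(2)] We read $q$ off the detailed balance relation, so the ergodicity of $Y$ plays no role.
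\end{itemize}
Formula \eqref{eq:HST} remains the better tool for constructing nonparametric estimators, and it tolerates rougher coefficients than Assumption \ref{as:diff} (3) allows.

The ingredients of our proof are old. Commutation of generators as a means of identification goes back to \cite{HS}, and it appears, without proof, as a step in \cite{GL}. The relation between the leading coefficients of commuting ordinary differential operators, of which Lemma \ref{lem:cubic} is a special case, belongs to the classical theory of \cite{W} and \cite{BC}. Our contribution is to observe that this relation replaces all the Sturm--Liouville analysis in the identification problem.

\subsection{Organization of the Paper}
Section \ref{sec:id} states the identification results, whose proofs are in the appendix. Section \ref{sec:can} is independent of it and treats the limit theory of the estimator. Section \ref{sec:con} concludes. Throughout, $C_c^k$ is the space of $C^k$ functions with compact support in $(l,r)$, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(I,q)$, and $\top$ denotes transposition.

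\section{Identifiability of Subordinate Diffusions}\label{sec:id}
Speeding up the diffusion by a factor $c$ and slowing down the clock by the same factor leaves $Y$ unchanged, since $X_{T_t}=X_{c(T_t/c)}$. So one scale factor can never be identified. The following lemma is the reason that nothing else about the diffusion is lost.

\begin{lemma}\label{lem:cubic}
For $i=1,2$, let $\gG_if=\frac12\sigma_i^2f''+\mu_if'$, where $\mu_i$ and $\sigma_i>0$ are of class $C^2$ on $(l,r)$. If $\gG_1\gG_2f=\gG_2\gG_1f$ for all $f\in C_c^\infty$, then $\sigma_2^2/\sigma_1^2$ is constant.
\end{lemma}

Consider two subordinate diffusions on $I$, and mark their characteristics by the subscripts $1$ and $2$. Their transition densities at time $t$ are called identical if they define the same transition probabilities from every $x\in I$.

\begin{thm}\label{thm:id}
Let both diffusions satisfy Assumption \ref{as:diff}, and let $(\lambda_n)$ be the eigenvalues of $\gG_1$. The following statements are equivalent.
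\begin{itemize}
\item[(a)] $p_1^\phi(t,\cdot,\cdot)$ and $p_2^\phi(t,\cdot,\cdot)$ are identical for some $t>0$.
\item[(b)] There is a constant $c>0$ such that
\[
(\mu_2,\sigma_2^2)=c\,(\mu_1,\sigma_1^2),\qquad\gamma_1=c\gamma_2,\qquad \hat\omega_1(-\lambda_n)=c\,\hat\omega_2(-c\lambda_n)\ \text{ for all }\lambda_n\ne0.
\]
\item[(c)] $p_1^\phi(t,\cdot,\cdot)$ and $p_2^\phi(t,\cdot,\cdot)$ are identical for every $t>0$.
\end{itemize}
\end{thm}

Theorem 2.1 of \cite{GL} consists of (c)$\Rightarrow$(b), and of (b)$\Rightarrow$(c) under additional summability and boundedness conditions. Those conditions make the eigenfunction expansion of $p^\phi$ converge locally uniformly \citep[Proposition 2.4]{LL}. The densities are then continuous, so identical densities agree at every point.

\begin{remark}
The eigenvalue $0$ is omitted from (b) because $\hat\omega$ is defined only on $(0,\infty)$, here as in \cite{GL}. It cannot be included by passing to the limit. To see this, take $\mu=0$ and $\sigma^2=2$ on $[0,\pi]$, so that $\lambda_n=-n^2$. The classical identity
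\[
\int_0^\infty e^{-\lambda s}\,k_z(s)\,ds=e^{-z\sqrt\lambda},\qquad k_z(s)=\frac{z}{2\sqrt\pi}\,s^{-3/2}e^{-z^2/(4s)},\qquad\lambda\ge0,
\]
extends analytically from $z>0$ to $|\arg z|<\pi/4$. Put $k=\operatorname{Im}k_{4+\mathrm{i}\pi}$, $\nu_1(ds)=k^+(s)ds$, $\nu_2(ds)=k^-(s)ds$ and $\gamma_1=\gamma_2=1$. Then $\phi_1(\lambda)-\phi_2(\lambda)=e^{-4\sqrt\lambda}\sin(\pi\sqrt\lambda)$, so (b) holds with $c=1$. However, $k(s)\sim\frac12\sqrt\pi\,s^{-3/2}$ as $s\to\infty$, so $\hat\omega_i(0+)=\int s\,\nu_i(ds)$ is infinite for $i=1$ and finite for $i=2$.
\end{remark}

In the proof of Theorem \ref{thm:id}, the eigenfunctions serve only to diagonalize the generator. The spectral theorem can do this instead, which gives the following extension.

\begin{proposition}\label{prop:cont}
Theorem \ref{thm:id} holds without Assumption \ref{as:diff} (2), if in (b) the nonzero eigenvalues are replaced by all nonzero points of the spectrum of $\gG_1$.
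\end{proposition}

\section{Consistency and Asymptotic Normality}\label{sec:can}
The other principal results of \cite{GL}, their Theorems 4.1--4.3, concern estimation once the scale has been fixed. For completeness we derive them from a single Lipschitz estimate, \eqref{eq:lip} below. The method is the known contraction argument for estimating equations \citep{YJ,JS}, and we claim no novelty for it.

Let $Z_i=Y_{i\Delta}$, and let the true parameter $\bar\theta$ lie in an open set $\Theta\subset\mathbb{R}^d$. Write $\bar E$ for expectation under the true stationary law; integrability refers to this law. The two-step estimator is a zero of the stacked estimating function
\[
F_n(\theta)=\sum_{i=1}^nf(Z_{i-1},Z_i;\theta)\in\mathbb{R}^d,
\]
which is built from moment conditions, so that $\bar E[f(Z_0,Z_1;\bar\theta)]=0$. In practice $F_n$ is replaced by a numerical approximation $F_n^h$ with mesh size $h_n\to0$. We abbreviate $f(Z_0,Z_1;\theta)$ to $f(\theta)$ and use the operator norm for matrices.

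\begin{assumption}\label{as:loc}
On a neighborhood $B$ of $\bar\theta$, the functions $f$ and $F_n^h$ are $C^1$ in $\theta$, and $\|\partial_\theta f\|$ is dominated by an integrable function. The vector $f(\bar\theta)$ is square-integrable and $A=\bar E[\partial_\theta f(\bar\theta)]$ is invertible. For some $a,b>0$ and some continuous function $C$, almost surely
\[
\|F_n^h(\theta)-F_n(\theta)\|\le C(\theta)nh_n^a\ \text{ on }\Theta,\qquad
\|\partial_\theta F_n^h(\theta)-\partial_\theta F_n(\theta)\|\le C(\theta)nh_n^b\ \text{ on }B.
\]
\end{assumption}

\begin{assumption}\label{as:glob}
On $\Theta$, the function $f$ is continuous in $\theta$ and is dominated, locally in $\theta$, by an integrable function. Moreover $\bar E[f(\theta)]\ne0$ for $\theta\ne\bar\theta$.
\end{assumption}

Put $R=\gP_\Delta^\phi$ and $\mathfrak f(x)=\bar E[f(\bar\theta)\mid Z_0=x]$. The probabilistic input is the following proposition, which uses the martingale decomposition of \cite{GoL}.

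\begin{proposition}\label{prop:clt}
Let Assumptions \ref{as:diff} and \ref{as:loc} hold. For every integrable $g$, the averages $n^{-1}\sum_{i\le n}g(Z_{i-1},Z_i)$ converge almost surely to $\bar E[g(Z_0,Z_1)]$. Moreover $F_n(\bar\theta)/\sqrt n\to\gN(0,\Sigma)$ in law, where
\[
\Sigma=\bar E[M_1M_1^\top],\qquad M_i=f(Z_{i-1},Z_i;\bar\theta)+u(Z_i)-u(Z_{i-1}),\qquad u=\sum_{k\ge0}R^k\mathfrak f.
\]
\end{proposition}

\begin{proof}
Suppose first that $Z_0$ has density $q$. If $Rv=v$ in $L^2(I,q)$, then $\bar E[(v(Z_1)-v(Z_0))^2]=2\langle v,v-Rv\rangle=0$, so $v$ is constant because $p^\phi>0$. Hence the chain is ergodic, and Birkhoff's theorem gives the first claim.

It also follows that $\lambda_1<0$, so $R$ has norm $e^{-\Delta\phi(-\lambda_1)}<1$ on functions of mean zero. The series for $u$ therefore converges in $L^2(I,q)$, and $u-Ru=\mathfrak f$. Thus the $M_i$ are stationary, ergodic, square-integrable martingale differences. For any such sequence $n^{-1/2}\sum_{i\le n}M_i\to\gN(0,\bar E[M_1M_1^\top])$ \citep{B}. This proves the second claim, since $F_n(\bar\theta)-\sum_{i\le n}M_i=u(Z_0)-u(Z_n)$ is bounded in $L^2$.

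For any other initial law, the singular part of the law of $Z_k$ has mass at most $P(T_\Delta=0)^k$, which tends to zero. Also $R^kv\to\int vq$ in $L^1(I,q)$ for all $v\in L^1(I,q)$, because $L^2$ is dense in $L^1$. So the law of $Z_k$ tends to the stationary law in total variation. Both claims carry over, as neither is affected by dropping the first $k$ terms.
\end{proof}

\begin{thm}\label{thm:can}
Let Assumptions \ref{as:diff} and \ref{as:loc} hold.
\begin{itemize}
\item[(i)] Almost surely, $F_n$ and $F_n^h$ have zeros $\hat\theta_n$ and $\hat\theta_n^h$ for all large $n$, both sequences converge to $\bar\theta$, and $\|\hat\theta_n^h-\hat\theta_n\|=O(h_n^a)$.
\item[(ii)] $\sqrt n(\hat\theta_n-\bar\theta)\to\gN(0,A^{-1}\Sigma(A^{-1})^\top)$ in law. The same holds for $\hat\theta_n^h$ if $\sqrt n\,h_n^a\to0$.
\item[(iii)] If Assumption \ref{as:glob} also holds and $S\subset\Theta$ is compact, then almost surely, for all large $n$, neither function has any other zero in $S$.
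\end{itemize}
\end{thm}

\begin{proof}
Everything proved for $F_n^h$ applies to $F_n$, which is the case of zero numerical error. Put $H_n=A^{-1}F_n^h/n$. For closed balls $B_\delta\subset B$ with center $\bar\theta$ and radius $\delta$, put
\[
\epsilon_n(\delta)=\sup_{B_\delta}\|\partial_\theta H_n-\mathrm{Id}\|,\qquad w_\delta=\sup_{\theta\in B_\delta}\|\partial_\theta f(\theta)-\partial_\theta f(\bar\theta)\|.
\]
The mean value inequality gives
\begin{equation}\label{eq:lip}
\|H_n(\theta)-H_n(\eta)-(\theta-\eta)\|\le\epsilon_n(\delta)\|\theta-\eta\|,\qquad\theta,\eta\in B_\delta.
\end{equation}
Apply Proposition \ref{prop:clt} to $w_\delta$ and $\partial_\theta f(\bar\theta)$, and use the bound on the numerical error. Almost surely, for all small rational $\delta$,
\begin{equation}\label{eq:eps}
\limsup_n\epsilon_n(\delta)\le\|A^{-1}\|\,\bar E[w_\delta].
\end{equation}
The right side tends to $0$ with $\delta$, by dominated convergence. Fix $\delta$ for which it is less than $1/2$.

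(i) We have $H_n(\bar\theta)\to0$ almost surely. So by \eqref{eq:lip}, for large $n$ the map $\theta\mapsto\theta-H_n(\theta)$ sends $B_\delta$ into itself and is a contraction with constant $1/2$. Its fixed point $\hat\theta_n^h$ is the only zero of $F_n^h$ in $B_\delta$, and \eqref{eq:lip} gives
\[
\|\theta-\hat\theta_n^h\|\le2\|H_n(\theta)\|,\qquad\theta\in B_\delta.
\]
Taking $\theta=\bar\theta$ proves consistency. Taking $\theta=\hat\theta_n$ proves the bound $O(h_n^a)$.

(ii) Put $\delta_n=\|\hat\theta_n^h-\bar\theta\|$. By \eqref{eq:lip} on $B_{\delta_n}$ and the last inequality,
\[
\|\hat\theta_n^h-\bar\theta+H_n(\bar\theta)\|\le2\epsilon_n(\delta_n)\|H_n(\bar\theta)\|.
\]
Here $\epsilon_n(\delta_n)\to0$ by \eqref{eq:eps}, since $\epsilon_n(\cdot)$ is nondecreasing and $\delta_n\to0$. Also $\sqrt nH_n(\bar\theta)=A^{-1}F_n(\bar\theta)/\sqrt n+O(\sqrt n\,h_n^a)$. Proposition \ref{prop:clt} and Slutsky's lemma give the claim.

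(iii) By dominated convergence, each $\eta\ne\bar\theta$ has a compact neighborhood $U\subset\Theta$ such that
\[
\kappa:=\|\bar E[f(\eta)]\|-\bar E\Big[\sup_{\theta\in U}\|f(\theta)-f(\eta)\|\Big]>0.
\]
Proposition \ref{prop:clt} and the error bound give $\liminf_n\inf_U\|F_n^h\|/n\ge\kappa$ almost surely. Finitely many such neighborhoods cover the compact set $S\setminus\operatorname{int}B_\delta$.
\end{proof}

\begin{remark}
Our statements depart from the printed ones in two places. First, \cite{GL} state uniqueness on bounded subsets of $\Theta$, while their proof uses compactness in $\Theta$ and continuity of $f$ throughout $\Theta$. We have made both explicit, and we assert nothing for sets whose closure leaves $\Theta$. Second, expanding $\Sigma$ gives $\bar E[ff^\top+fu(Z_1)^\top+u(Z_1)f^\top]$ with $f=f(\bar\theta)$. The upper left block in their Proposition 4.2 has $u(Z_0)$ in place of $u(Z_1)$, which appears to be a misprint.
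\end{remark}

\section{Conclusions}\label{sec:con}
Subordination replaces the diffusion generator by a one-to-one function of it. Two diffusions that give rise to the same subordinate process therefore have commuting generators, and in one dimension this forces their volatilities to be proportional. Detailed balance then fixes the drift, and the law of $Y$ determines the Laplace exponent on the spectrum of $-\gG$. None of these steps depends on the type of the boundaries or on discreteness of the spectrum.

\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{lem:cubic}}:
Write $a_i=\sigma_i^2$. Fix $x_0\in(l,r)$ and choose $f\in C_c^\infty$ equal to $(x-x_0)^3/3$ near $x_0$. Near this point $\gG_jf(x)=a_j(x)(x-x_0)+\mu_j(x)(x-x_0)^2$, and therefore
\[
\gG_i\gG_jf(x_0)=\big(a_ia_j'+a_i\mu_j+\mu_ia_j\big)(x_0).
\]
The sum of the last two terms is symmetric in $i$ and $j$, so commutation gives $a_1a_2'=a_2a_1'$ at $x_0$. As $x_0$ is arbitrary, $(a_2/a_1)'=0$ on $(l,r)$.\qed

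\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:id}}:
The implication (c)$\Rightarrow$(a) is trivial.

\smallskip
\noindent``(a)$\Rightarrow$(b)'': Step 1 (the stationary density). The common density $p^\phi(t,\cdot,\cdot)$ is positive, is finite almost everywhere, and satisfies detailed balance with both $q_1$ and $q_2$. Hence for almost every $(x,y)$,
\[
\frac{q_1(y)}{q_1(x)}=\frac{p^\phi(t,x,y)}{p^\phi(t,y,x)}=\frac{q_2(y)}{q_2(x)}.
\]
Both $q_i$ are continuous probability densities, so $q_1=q_2=:q$.

\smallskip
\noindent Step 2 (the diffusion). By \eqref{eq:sub}, the common transition operator on $L^2(I,q)$ is
\begin{equation}\label{eq:R}
R=e^{-t\phi_1(-\gG_1)}=e^{-t\phi_2(-\gG_2)}.
\end{equation}
Since $\lambda\mapsto e^{-t\phi_i(-\lambda)}$ is one-to-one, $\gG_i$ has the same eigenspaces as $R$. So the eigenbasis $(\varphi_n)$ of $\gG_1$ also satisfies $\gG_2\varphi_n=\tilde\lambda_n\varphi_n$ for some numbers $\tilde\lambda_n$.

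Let $f\in C_c^\infty$. By (F2) and Assumption \ref{as:diff} (3), $\gG_1f$ and $\gG_2f$ lie in $C_c^2$, and hence in the domains of both generators. By self-adjointness,
\[
\langle\gG_1\gG_2f,\varphi_n\rangle=\lambda_n\tilde\lambda_n\langle f,\varphi_n\rangle=\langle\gG_2\gG_1f,\varphi_n\rangle\qquad\text{for all }n.
\]
The continuous functions $\gG_1\gG_2f$ and $\gG_2\gG_1f$ are therefore equal. Lemma \ref{lem:cubic} gives $\sigma_2^2=c\sigma_1^2$ for some $c>0$. Since \eqref{eq:q} implies $2\mu_iq=(\sigma_i^2q)'$, we also get $\mu_2=c\mu_1$.

\smallskip
\noindent Step 3 (the subordinator). Now $\gG_2=c\gG_1$ by (F3). So \eqref{eq:R} says exactly that $\phi_1(-\lambda_n)=\phi_2(-c\lambda_n)$ for all $n$. This is automatic when $\lambda_n=0$. When $\lambda_n\ne0$, by \eqref{eq:omega} it is equivalent to
\begin{equation}\label{eq:clock}
\gamma_1+\hat\omega_1(-\lambda_n)=c\gamma_2+c\,\hat\omega_2(-c\lambda_n).
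\end{equation}
Letting $n\to\infty$ gives $\gamma_1=c\gamma_2$. Subtracting this from \eqref{eq:clock} gives the rest of (b).

\smallskip
\noindent``(b)$\Rightarrow$(c)'': Statement (b) gives $q_1=q_2$, $\gG_2=c\gG_1$ and \eqref{eq:clock}. By the equivalences in Step 3, \eqref{eq:R} holds for every $t>0$. Thus for bounded continuous $f$, the functions $\gP_{1,t}^\phi f$ and $\gP_{2,t}^\phi f$ agree almost everywhere. To reach every starting point, integrate them against the density $p_1(\varepsilon,x,\cdot)$ of the first diffusion $X$. With $T^{(1)},T^{(2)}$ denoting the two clocks, (F3) and the Markov property give
\[
E_x\big[f(X_{\varepsilon+T_t^{(1)}})\big]=E_x\big[f(X_{\varepsilon+cT_t^{(2)}})\big]\qquad\text{for all }x\in I.
\]
Let $\varepsilon\downarrow0$. Since $X$ has continuous paths, $\gP_{1,t}^\phi f(x)=\gP_{2,t}^\phi f(x)$ for all $x\in I$.\qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:cont}}:
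The eigenbasis was used in two places. The first is the proof of commutation in Step 2. Let $g_i$ be the inverse of $\lambda\mapsto e^{-t\phi_i(-\lambda)}$, $\lambda\le0$, extended by zero outside the range of this map. By \eqref{eq:R} and the Borel functional calculus, $\gG_i=g_i(R)$. For $f\in C_c^\infty$ both $\gG_1\gG_2f$ and $\gG_2\gG_1f$ are defined, as before, so both equal $(g_1g_2)(R)f$.

The second is Step 3, on which the converse also relies. Two bounded continuous functions of $\gG_1$ are equal if and only if the functions agree on the spectrum. Hence, when $\gG_2=c\gG_1$, \eqref{eq:R} is equivalent to \eqref{eq:clock} at every nonzero point of the spectrum. The spectrum is unbounded below, because $-\langle\gG_1f,f\rangle=\frac12\int\sigma_1^2(f')^2q\,dx$ is unbounded over $f\in C_c^\infty$ of unit norm. We can therefore let the spectral point tend to $-\infty$, and the rest of the proof is unchanged.\qed

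\end{document}
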